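# Optimal Sample Complexity for Project Selection in Hedonic Project Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of play $n$ agents need to find an approximate Nash equilibrium of a hedonic project game with unknown symmetric preferences. Valizadeh et al. [2026] state a bound of $\mathcal O(n^4/\varepsilon^2)$ rounds for a mixed equilibrium, under a concavity assumption and up to an error term that does not vanish. We prove that under semi-bandit feedback $\Theta(n\log(n/\delta)/\varepsilon^2)$ rounds are necessary and sufficient to find a *pure* $\varepsilon$-Nash equilibrium with probability $1-\delta$. No concavity is needed and no error term remains. A polynomial-time algorithm with no communication channel attains this rate up to logarithmic factors. Under bandit feedback, $\tilde{\mathcal O}(n^2/\varepsilon^2)$ rounds suffice in polynomial time, and this is optimal for exploration fixed in advance. Adaptive exploration lowers the bound to $\tilde{\mathcal O}(n^{8/5}/\varepsilon^2)$.

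## 1 INTRODUCTION

A company is about to divide its $n$ engineers among $m$ products, each with a bonus pool that its team will split. Before the teams are fixed, it runs a few trial weeks. Each week leaves you with a noisy impression of your teammates. At the end an assignment is posted, and it will last only if nobody has much to gain by moving. Must you learn how you would fare in every possible team? How many weeks does the company really need?

*Additive separable hedonic project games* (ASHPGs) describe this situation. For these games, Valizadeh et al. [2026, Theorem 3 and Corollary 3] give a stochastic gradient method with a stated sample complexity of $\mathcal O(n^4/\varepsilon^2)$. Their theorem assumes a concave potential, which they note fails in general. Its bound on the Nash gap also contains an initialisation term that does not decrease with time.

A stronger benchmark is *uniform estimation*: learn all preferences well enough to evaluate every coalition, then solve the estimated game. After $T$ observations of each pair, a given coalition is evaluated with error about $\sqrt{n/T}$. The worst coalition collects errors of one sign and has error about $n/\sqrt T$. This approach therefore takes about $n^2/\varepsilon^2$ semi-bandit rounds. The smaller error cannot simply be used instead, because the equilibrium is chosen from the same data.

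We show that the smaller error nevertheless governs the problem. If a profile is sampled from a Gibbs distribution of the estimated potential, then one agent's errors can be removed from that distribution at a small cost, after which she responds to her true utilities. Table 1 lists the results.

**Table 1:** Rounds needed for an $\varepsilon$-Nash equilibrium. Unknown rewards add $m$ rounds to our upper bounds.

| Result | Semi-bandit | Bandit | Output | Time |
|---|---|---|---|---|
| Valizadeh et al. [2026]† | $\mathcal O(n^4/\varepsilon^2)$ | $\tilde{\mathcal O}(n^4/\varepsilon^2)$ | mixed | polynomial |
| Uniform estimation | $\tilde{\mathcal O}(n^2/\varepsilon^2)$ | $\tilde{\mathcal O}(n^3/\varepsilon^2)$ | pure | polynomial |
| Theorem 1 | $\mathcal O(n\log(n/\delta)/\varepsilon^2)$ | – | pure | exponential |
| Theorem 2 | $\tilde{\mathcal O}(n/\varepsilon^2)$ | $\tilde{\mathcal O}(n^2/\varepsilon^2)$ | pure | polynomial |
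| Theorem 3 | – | $\tilde{\mathcal O}(n^{8/5}/\varepsilon^2)$ | pure | exponential |
| Theorem 4 | $\Omega(n\log(n/\delta)/\varepsilon^2)$ | same | pure or mixed | any |
| Theorem 5 (non-adaptive) | – | $\Omega(n^2/\varepsilon^2)$ | pure | any |

†Under concavity, ignoring the initialisation term.

## 2 RELATED WORKS

ASHPGs combine additively separable hedonic games [Bogomolnaia and Jackson, 2002] with project games [Bilò et al., 2023]. Valizadeh et al. [2025] study them with upper confidence bounds. For hedonic games without rewards, Cohen and Agmon [2025a,b] bound Nash regret with shared data and with decentralized agents. Cohen [2026] treats offline data, using confidence bounds that hold for all profiles. We know of no earlier bound for these models that is nearly linear in $n$.

Broader classes of games have also been studied. Cui et al. [2022] treat congestion games, Song et al. [2022] learn pure equilibria of potential games with an $\varepsilon^{-3}$ dependence, and Etesami [2026] analyses decentralized learning in Markov $\alpha$-potential games. These results do not use the pairwise structure of preferences.

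Several of our tools are borrowed. Gibbs sampling of a potential appears in logit dynamics [Blume, 1993] and in the exponential mechanism [McSherry and Talwar, 2007]. Removing one agent's noise is the idea of the cavity method [Mézard et al., 1987]. We also use weighing designs [Hotelling, 1944], reference points as in variance reduction [Johnson and Zhang, 2013], and signalling through actions [Boursier and Perchet, 2019].

Theorems 2 and 3 reuse data by methods from adaptive data analysis: updating only on mistakes [Hardt and Rothblum, 2010] and counting transcripts [Dwork et al., 2015]. Huh [2026] combines transcript counting with gradient steps, and Gribelyuk et al. [2026] use a hierarchy of sample blocks in which corrections grow rarer towards the top. Lemma 4 is a tool of this kind. We prove it in the form we need and do not count it as a contribution. Theorems 1, 4 and 5 do not use it.

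## 3 DEFINITIONS AND NOTATION

Sections 3.1–3.3 fix the model. Section 3.4 gives the algorithms and their guarantees. All proofs are in the appendix.

### 3.1 STATIC GAME MODEL

There are agents $N=\{1,\dots,n\}$ and projects $M=\{1,\dots,m\}$, with $n,m\ge2$. Project $j$ has reward $r(j)\ge0$. A profile $\mathbf s\in M^n$ induces coalitions $C_j(\mathbf s)=\{i:s_i=j\}$. Agent $i$ values agent $k$ at $w_{ik}=w_{ki}$, with $w_{ii}=0$. This is $\gamma\bar p_i(k)$ in the notation of Valizadeh et al. [2026]. Put

$$W_{ij}(\mathbf s)=\sum_{k\in C_j(\mathbf s)}w_{ik},\qquad u_i(\mathbf s)=\frac{r(s_i)}{|C_{s_i}(\mathbf s)|}+W_{is_i}(\mathbf s).$$

**Definition 1.** The *gain* of agent $i$ from project $j$ is $g_{ij}(\mathbf s)=u_i(j,\mathbf s_{-i})-u_i(\mathbf s)$. The *Nash gap* of a product distribution $\pi$ is $\mathsf{NG}(\pi)=\max_{i,j}\mathbb E_{\mathbf s\sim\pi}\,g_{ij}(\mathbf s)$. If it is at most $\varepsilon$, then $\pi$ is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE). It is *pure* if it is a single profile.

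### 3.2 ONLINE LEARNING MODEL

In round $t$, agent $i$ receives her reward share and a draw $X^t_{ik}$ for each teammate $k$. Under *semi-bandit feedback* she sees the share and each labelled draw. Under *bandit feedback* she sees only their total.

**Assumption 1** (Bounded Independent Draws)**.** The $X^t_{ik}$ are independent, lie in $[-1,1]$, and have a fixed law with mean $w_{ik}$ for each pair.

Other bounded ranges are handled by rescaling $\varepsilon$. A *learner* is a protocol that the agents follow for at most $T$ rounds and that then outputs a strategy profile. It is *non-adaptive* if the profiles it plays do not depend on the draws. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Remark 1.** We take $r$ as known. Otherwise it is learned exactly in $m$ rounds. Under semi-bandit feedback everyone visits each project. Under bandit feedback one agent visits each project alone and announces its reward.

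For the upper bounds we also take $m\le n$, by keeping the $n$ projects of highest reward. Any $n-1$ agents leave one of these empty, and it is at least as good for the remaining agent as any discarded project.

#### 3.2.1 Estimators and Feedback Settings

We use the entrywise inner product and Euclidean norm on $n\times n$ matrices. A random matrix $Y$ is a *$\nu$-estimate* if $\mathbb E\,e^{\langle z,Y-w\rangle}\le e^{\nu\|z\|^2/2}$ for all $z$.

**Lemma 2.** *A $\nu$-estimate can be formed non-adaptively in $\lceil1/\nu\rceil$ semi-bandit rounds, or in at most $2n\lceil4/\nu\rceil$ bandit rounds. Agent $i$ computes row $i$ from her own feedback.*

Under bandit feedback it is much cheaper to *survey* a single profile.

**Lemma 3.** *Given $\mathbf s$ and $\alpha\in(0,1]$, all values $W_{ij}(\mathbf s)$ can be estimated within $\alpha$, with probability at least $1-\delta$, in $\mathcal O(n\log n\,\log(n/\delta)/\alpha^2)$ bandit rounds.*

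### 3.3 EXISTENCE OF A NASH EQUILIBRIUM

Following Rosenthal [1973] and Valizadeh et al. [2026], define

$$\Phi(\mathbf s)=\Phi_r(\mathbf s)+\sum_{i<k}w_{ik}\mathbf 1\{s_i=s_k\},\qquad \Phi_r(\mathbf s)=\sum_j\sum_{z=1}^{|C_j(\mathbf s)|}\frac{r(j)}z .$$

Deleting agent $i$ from a profile lowers $\Phi$ by exactly $u_i(\mathbf s)$. Hence

$$\Phi(j,\mathbf s_{-i})-\Phi(\mathbf s)=g_{ij}(\mathbf s),\tag{1}$$

and every maximiser of $\Phi$ is a pure equilibrium. We write $\Phi_Y$ for $\Phi$ with $w_{ik}$ replaced by $Y_{ik}$ for $i<k$.

### 3.4 LEARNING ALGORITHMS

#### 3.4.1 Gibbs Selection

> **Algorithm 1.** *Input:* $T$ and $\beta>0$.
> 1. All agents choose project 1 for $T$ rounds. Let $Y_{ik}$ be the average of the $X^t_{ik}$.
> 2. Return $\hat{\mathbf s}$, drawn with probability proportional to $e^{\beta\Phi_Y(\mathbf s)}$.

#### 3.4.2 Corrected Better Response

Better-response search avoids exponential time, but it evaluates many coalitions that depend on the data. We control this dependence as follows.

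Let $L=\lfloor2\log_2n\rfloor+4$, and let $Y_1,\dots,Y_L$ be independent $\nu$-estimates. For $\ell<L$, put $D_\ell=Y_{\ell+1}-Y_\ell$ and initialise $U_\ell=0$. Fix $a,h>0$. A *query* is a matrix $v$ with $\|v\|^2\le h$, and it is handled in two steps.

1. For each $\ell<L$, while $|\langle v,D_\ell-U_\ell\rangle|>a$, add $\sigma(a/h)v$ to $U_\ell$, where $\sigma$ is the sign of that inner product. Each addition is a *correction at level $\ell$*.
2. Answer $\langle v,\,Y_1+\sum_{\ell<L}U_\ell\rangle$.

**Lemma 4.** *Suppose at most $Q$ queries are made, each determined by earlier answers and by a seed independent of $Y_1,\dots,Y_L$. If*

$$\kappa:=\frac{a^2}{4h\nu}\ge4\log\frac{12n^2QL}{\delta},\tag{2}$$

*then with probability at least $1-\delta$ every query $v$ is answered within $La$ of $\langle v,w\rangle$.*

> **Algorithm 2.** *Input:* a starting profile $\mathbf s$ and a bound $\Gamma$.
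>
> Form $Y_1,\dots,Y_L$. Then perform at most $S=\lfloor3\Gamma/\varepsilon\rfloor+1$ *scans*:
> 1. Estimate every $W_{ij}(\mathbf s)$, using a query supported on the off-diagonal entries of row $i$.
>    - **Option A.** Use the answer to $v_{ik}=\mathbf 1\{s_k=j\}$, with $h=n$.
>    - **Option B.** Let $h=\lceil n^{3/5}\rceil$. At scans $1,h+1,2h+1,\dots$, set $\mathbf s^0=\mathbf s$ and survey it. Use the surveyed value of $W_{ij}(\mathbf s^0)$ plus the answer to $v_{ik}=\mathbf 1\{s_k=j\}-\mathbf 1\{s^0_k=j\}$.
> 2. If some estimated gain exceeds $2\varepsilon/3$, make the first such move. Otherwise stop.
>
> Return $\mathbf s$.

Option A starts from a maximiser of $\Phi_r$. Its scans use no further rounds: each agent works with her own rows and announces only proposed moves. Option B starts from a maximiser of $\Phi_{Y_0}$, where $Y_0$ is one more independent estimate.

#### 3.4.3 Convergence Analysis

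Our main upper bound has explicit constants and does not depend on the rewards.

**Theorem 1.** *Under semi-bandit feedback, Algorithm 1 satisfies*

$$\mathbb E\,e^{\beta\,\mathsf{NG}(\hat{\mathbf s})}\le n^2e^{\beta^2n/(2T)}.$$

*With $\beta=2\sqrt{T\log n/n}$, this gives $\mathbb E\,\mathsf{NG}(\hat{\mathbf s})\le2\sqrt{n\log n/T}$. With $\beta=\varepsilon T/n$, the output is a pure $\varepsilon$-NE with probability at least $1-\delta$ whenever*

$$T\ge\frac{2n}{\varepsilon^2}\log\frac{n^2}{\delta}.$$

**Theorem 2.** *With the parameters of Appendix D, Option A returns a pure $\varepsilon$-NE with probability at least $1-\delta$. It uses*

$$\mathcal O\Big(\frac{n\log^3n}{\varepsilon^2}\log\frac n{\varepsilon\delta}\Big)$$

*semi-bandit rounds, or $\mathcal O(n)$ times as many bandit rounds. It is non-adaptive and runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

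**Theorem 3.** *With the parameters of Appendix D, Option B returns a pure $\varepsilon$-NE with probability at least $1-\delta$ after*

$$\mathcal O\Big(\frac{n^{8/5}\log^3n}{\varepsilon^2}\log\frac n\delta\Big)$$

*bandit rounds.*

**Communication cost.** The $\mathcal O(n^4/\varepsilon^2)$ method of Valizadeh et al. [2026] broadcasts in every round. Under semi-bandit feedback we need no channel.

**Proposition 1.** *The semi-bandit sample complexities in Theorems 1 and 2 hold, up to a constant factor, when each agent sees nothing but her own feedback.*

## 4 OPTIMALITY ANALYSIS

The lower bounds allow a learner that knows $r$, pools all feedback and has unlimited computation. Let $n\ge160$, $m\ge2$ and $\varepsilon\le1/4$, and let $c>0$ be a sufficiently small universal constant.

**Theorem 4.** *A semi-bandit learner needs $T\ge c\,n\log(n/\delta)/\varepsilon^2$ rounds to do either of the following with probability $1-\delta$:*

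*(a) output a pure $\varepsilon$-NE in every ASHPG with zero rewards;*

*(b) output a mixed $\varepsilon$-NE in every ASHPG with rewards at most $20n\varepsilon$.*

**Corollary 1.** *With known rewards in $[0,r_{\max}]$, the minimax semi-bandit sample complexity of a pure $\varepsilon$-NE is $\Theta(n\log(n/\delta)/\varepsilon^2)$. The same holds for mixed equilibria whenever $\varepsilon\le r_{\max}/(20n)$.*

**Remark 2.** Mixed equilibria need some such condition. Under uniform play the expected social term is the same at all projects, as Cohen [2026] observes. The expected reward share is at most $mr_{\max}/n$ by (5) below. So uniform play has a gap of at most $mr_{\max}/n$ with no learning at all.

**Theorem 5.** *A non-adaptive bandit learner that outputs a pure $\varepsilon$-NE with probability $3/4$ in every ASHPG needs $T\ge c\,n^2/\varepsilon^2$ rounds.*

Thus adaptive exploration saves only a constant factor under semi-bandit feedback. Under bandit feedback, Theorems 3 and 5 show that it saves a factor of $\tilde\Omega(n^{2/5})$.

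## 5 CONCLUSION

We determined the semi-bandit sample complexity of ASHPGs up to a constant factor, and attained it up to logarithmic factors in polynomial time. Taking zero rewards and $m=n$ gives the same results for Nash-stable partitions of symmetric additively separable hedonic games. The adaptive bandit case is not settled: the exponent of $n$ lies between $1$ and $8/5$, and our polynomial-time exponent is $2$. Our guarantees concern the final output, and we make no claim about regret during exploration.

## APPENDIX

We use two standard facts throughout. First, if $X\in[-1,1]$, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ (Hoeffding's lemma). Second, if $\mathbb E\,e^{\lambda Z}\le e^{\lambda^2\tau/2}$ for all $\lambda$, then $\mathbb P(|Z|>x)\le2e^{-x^2/(2\tau)}$.

### A PROOF OF THEOREM 1

For $i<k$, put $e_{ik}=e_{ki}=Y_{ik}-w_{ik}$. These errors are independent over unordered pairs, and $\mathbb E\exp(\lambda e_{ik})\le\exp(\lambda^2/(2T))$. Let $\hat\mu$ be the distribution sampled by the algorithm.

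Fix an agent $i$ and remove her errors:

$$Z(\mathbf s)=\sum_{k\ne i}e_{ik}\mathbf 1\{s_k=s_i\},\qquad\Psi=\Phi_Y-Z,\qquad\mu(\mathbf s)\propto e^{\beta\Psi(\mathbf s)}.$$

The distribution $\mu$ depends only on the errors of pairs that do not contain $i$. Also, $\Psi-\Phi$ does not depend on $s_i$. So (1) gives $\mu(\mathbf s)e^{\beta g_{ij}(\mathbf s)}=\mu(j,\mathbf s_{-i})$, and therefore

$$\sum_{\mathbf s}\mu(\mathbf s)\sum_je^{\beta g_{ij}(\mathbf s)}=m.\tag{3}$$

By Jensen's inequality in the denominator,

$$\hat\mu(\mathbf s)=\frac{\mu(\mathbf s)e^{\beta Z(\mathbf s)}}{\mathbb E_\mu e^{\beta Z}}\le\mu(\mathbf s)\exp\Big(\beta\sum_{k\ne i}e_{ik}\,b_k(\mathbf s)\Big),$$

where $b_k(\mathbf s)=\mathbf 1\{s_k=s_i\}-\mathbb P_{\mathbf s'\sim\mu}(s'_k=s'_i)\in[-1,1]$.

Condition on the errors of pairs that do not contain $i$. This fixes $\mu$ and the $b_k$. The conditional expectation of $\hat\mu(\mathbf s)$ is then at most $\mu(\mathbf s)e^{\beta^2n/(2T)}$. The true gains are not random, so (3) yields

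$$\mathbb E\sum_je^{\beta g_{ij}(\hat{\mathbf s})}\le m\,e^{\beta^2n/(2T)}.$$

Sum over $i$, and use $e^{\beta\mathsf{NG}}\le\sum_{i,j}e^{\beta g_{ij}}$ and $m\le n$. This proves the first inequality.

Jensen's inequality now gives $\mathbb E\,\mathsf{NG}\le2\log n/\beta+\beta n/(2T)$, which is the stated expectation bound. For $\beta=\varepsilon T/n$, Markov's inequality gives $\mathbb P(\mathsf{NG}>\varepsilon)\le n^2e^{-\varepsilon^2T/(2n)}$. ∎

### B PROOFS OF LEMMAS 2 AND 3

**Lemma 2.** Under semi-bandit feedback, one round with all agents together gives a $1$-estimate. Averaging $B$ independent $\nu$-estimates gives a $(\nu/B)$-estimate. It remains to form a $4$-estimate in at most $2n$ bandit rounds.

Let $b\in[n,2n)$ be a power of two. Let $H\in\{\pm1\}^{b\times n}$ consist of $n$ columns of a Hadamard matrix, so that $H^\top H=bI$. In round $t\le b$, agent $i$ chooses project 1 or 2 according to $H_{ti}$. After subtracting her known share, she has

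$$o_{ti}=\sum_l\frac{1+H_{ti}H_{tl}}2\,w_{il}+\zeta_{ti}.$$

The $\zeta_{ti}$ are independent, and each is a sum of at most $n$ centred draws.

Put $Y_{ii}=0$ and $Y_{ik}=\frac2b\sum_tH_{ti}H_{tk}o_{ti}$ for $k\ne i$. By orthogonality,

$$\mathbb EY_{ik}=\frac1b\sum_lw_{il}\sum_t(H_{ti}H_{tk}+H_{tk}H_{tl})=w_{ik}.$$

Let $z$ have rows $z_i$. We may assume its diagonal is zero. Then $\langle z,Y-w\rangle=\frac2b\sum_{i,t}H_{ti}(Hz_i)_t\,\zeta_{ti}$, so

$$\log\mathbb E\,e^{\langle z,Y-w\rangle}\le\frac{2n}{b^2}\sum_i\|Hz_i\|^2=\frac{2n}b\|z\|^2\le2\|z\|^2.\qquad∎$$

**Lemma 3.** Rank the $m$ coalitions of $\mathbf s$ by decreasing size. For each power of two $g\le m$, we handle those with rank in $[g,2g)$. There are at most $g$ of them, and each has size at most $n/g$. Take them as blocks, and split the other agents into $g$ blocks of size at most $\lceil n/g\rceil\le2n/g$. Adding empty blocks if necessary, we get a partition $(B_p)_{p\in\mathbb Z_{2g}}$ of $N$.

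For each $y\in\mathbb Z_{2g}$, the distinct sets $B_p\cup B_{y-p}$ are disjoint. There are at most $2g\le4(m-1)$ of them. Place $m-1$ of them at a time on separate projects, with everyone else on the last project. In at most $8g$ profiles, every block and every union of two blocks has formed a coalition. Each such set has size at most $4n/g$.

Repeat each profile $\lceil32(n/g)\alpha^{-2}\log(8n^2/\delta)\rceil$ times. A member $i$ of such a set $F$ then estimates $w_i(F)=\sum_{k\in F}w_{ik}$ within $\alpha/2$, except with probability $\delta/(4n^2)$. There are at most $\sum_g2gn\le4n^2$ estimates in all.

An agent $i\in B$ now knows $w_i(B)$, and also $w_i(B')=w_i(B\cup B')-w_i(B)$ for every other block $B'$, within $\alpha$. Each of the $\mathcal O(\log n)$ values of $g$ costs $\mathcal O(n\log(n/\delta)/\alpha^2)$ rounds. ∎

### C PROOF OF LEMMA 4

Condition on the seed. Let $c_\ell$ be the total number of corrections at level $\ell$. Put $K_\ell=c_\ell+\dots+c_{L-1}$ and $K_L=0$.

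**Progress.** Let $G_\ell(U)=2\langle U,D_\ell\rangle-\|U\|^2$, which is at most $\|D_\ell\|^2$. A correction raises $G_\ell(U_\ell)$ by at least $2a^2/h-(a/h)^2\|v\|^2\ge a^2/h$. So all loops terminate, and the final $U_\ell$ satisfies

$$c_\ell\,a^2/h\le G_\ell(U_\ell)\le\|D_\ell\|^2.\tag{4}$$

We have $\mathbb E\,e^{\langle z,D_\ell\rangle}\le e^{\nu\|z\|^2}$ for all $z$. This has two consequences. First, except with probability $2n^2e^{-\kappa}\le\delta/3$, all entries of $D_1$ are at most $a/\sqrt h$ in absolute value, and then $c_1\le n^2$. Second, for fixed $U$, taking $z=U/(2\nu)$ gives $\mathbb E\,e^{G_\ell(U)/(4\nu)}\le1$. Hence, for $y>0$,

$$\mathbb P\big(G_\ell(U)\ge y\,a^2/(4h)\big)\le e^{-y\kappa/4}.$$

**Replay.** Record a correction by its query number, level and sign, using an alphabet of at most $2QL$ symbols. The corrections at levels $\ell$ and above form a word of length $K_\ell$. This word and $Y_1,\dots,Y_\ell$ determine the whole run. Indeed, each query follows from earlier answers, corrections below level $\ell$ are computed from $D_1,\dots,D_{\ell-1}$, and the others are read from the word. The same procedure can be applied to an arbitrary word.

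**Counting.** Fix $2\le\ell\le L-1$ and condition on $Y_1,\dots,Y_{\ell-1}$, which are independent of $D_\ell$. Replaying any word of corrections at levels $\ell-1$ and above produces a fixed candidate $U$ for the final $U_\ell$. By (2), the probability that some word of some length $y\ge1$ has $G_\ell(U)\ge ya^2/(4h)$ is at most

$$\sum_{y\ge1}\big(2QL\,e^{-\kappa/4}\big)^y\le\sum_{y\ge1}\Big(\frac\delta{6n^2}\Big)^y\le\frac\delta{3n^2}.$$

There are $L-2\le n^2$ such levels. So, except with probability $\delta/3$, applying (4) to the true word gives $c_\ell\le K_{\ell-1}/4$ at all of them. If that word is empty, then $c_\ell=0$ and the inequality is trivial.

We claim that $K_\ell\le K_{\ell-1}/2$ for $2\le\ell\le L$. This holds for $\ell=L$. If it holds for $\ell+1$, then $K_\ell=c_\ell+K_{\ell+1}\le K_{\ell-1}/4+K_\ell/2$, so it holds for $\ell$. Hence $K_1\le2c_1\le2n^2$ and $K_{L-1}\le2^{3-L}n^2<1$. Thus $K_{L-1}=0$.

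**Accuracy.** The actual queries are therefore those replayed from $Y_1,\dots,Y_{L-1}$ and the empty word. The replayed queries are independent of $Y_L$. Except with probability $2Qe^{-2\kappa}\le\delta/3$, they all satisfy $|\langle v,Y_L-w\rangle|\le a$. Finally, each answer differs from $\langle v,Y_L\rangle$ by $|\sum_{\ell<L}\langle v,D_\ell-U_\ell\rangle|\le(L-1)a$. ∎

### D PROOFS OF THEOREMS 2 AND 3 AND PROPOSITION 1

Suppose that the starting profile has potential at least $\max\Phi-\Gamma$, and that every $W_{ij}$ is estimated within $\varepsilon/6$. Shares are known, so gains are estimated within $\varepsilon/3$. By (1), every move raises $\Phi$ by more than $\varepsilon/3$. Since $S\varepsilon/3>\Gamma$, some scan makes no move. At that scan all true gains are at most $\varepsilon$.

It therefore suffices to secure these two conditions. In every run there are at most $Q=n^2S$ queries.

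**Theorem 2.** A maximiser of $\Phi_r$ is found greedily, by selecting the $n$ largest numbers $r(j)/z$. The social part of $\Phi$ varies by at most $\binom n2$, so we may take $\Gamma=n^2/2$.

Take $a=\varepsilon/(6L)$, and choose $\nu$ to give equality in (2). Lemma 4 gives the required accuracy, and $1/\nu=\mathcal O(nL^2\varepsilon^{-2}\log\frac n{\varepsilon\delta})$. Applying Lemma 2 to the $L$ estimates gives both round bounds. The estimates have entries of absolute value at most $2n$, so (4) bounds the number of corrections by a polynomial. ∎

**Theorem 3.** Let $Y_0$ be a $\nu_0$-estimate with $\nu_0=\varepsilon^2/(h\log(6n/\delta))$. For each $\mathbf s$, we have $\Phi_{Y_0}(\mathbf s)-\Phi(\mathbf s)=\langle z,Y_0-w\rangle$ for some $z$ with $\|z\|^2\le n^2/2$. Therefore

$$\mathbb P\big(|\Phi_{Y_0}(\mathbf s)-\Phi(\mathbf s)|>\varepsilon n^{3/2}/\sqrt h\big)\le2\big(\delta/(6n)\big)^n.$$

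There are at most $n^n$ profiles. So, except with probability $\delta/3$, we may take $\Gamma=2\varepsilon n^{3/2}/\sqrt h$. The number of surveys is then at most

$$\lceil S/h\rceil=\mathcal O\big((n/h)^{3/2}\big)=\mathcal O(n^{3/5}).$$

Run each survey on fresh rounds, with accuracy $\varepsilon/12$ and failure probability $\delta/(3S)$. The profiles $\mathbf s$ and $\mathbf s^0$ differ in fewer than $h$ coordinates, so every query has $\|v\|^2\le h$.

Apply Lemma 4 with $a=\varepsilon/(12L)$, failure probability $\delta/3$, and equality in (2). The seed consists of all draws, observed or not, in rounds that are not used for $Y_1,\dots,Y_L$. Since $W_{ij}(\mathbf s)=W_{ij}(\mathbf s^0)+\langle v,w\rangle$, both conditions hold with probability at least $1-\delta$.

The estimates $Y_0,\dots,Y_L$ cost $\mathcal O(nhL^3\log(n/\delta)/\varepsilon^2)$ rounds. The surveys cost $\mathcal O(n^{8/5}\log n\,\log(n/\delta)/\varepsilon^2)$ rounds. ∎

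**Proposition 1.** Each agent replaces each draw $X$ by an independent random sign with conditional mean $X$. This preserves Assumption 1. An average over a batch of $B$ rounds now has $B+1$ possible values.

If all agents use only projects 1 and 2, each can deduce the whole profile from the identities of her teammates. So one round lets every agent send one bit to everyone. All averages of a batch are shared in $n\lceil\log_2(B+1)\rceil$ rounds. This is $\mathcal O(B)$, because $B=\Omega(n\log n)$ in both theorems.

For Theorem 2, every agent then runs the same deterministic computation. For Theorem 1, agent 1 samples $\hat{\mathbf s}$ and sends it in $n\lceil\log_2n\rceil$ rounds. ∎

### E PROOFS OF THEOREMS 4 AND 5

Split the agents into $q\le n/8$ *testers* and a *core* $A$. Each tester $i$ has a hidden sign $\xi_i$. We build two families in which any approximate equilibrium reveals all the signs. Weights are symmetric, and those not specified are zero.

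**The pure family.** All rewards are zero. Let $x\in\{\pm1\}^A$ and $\lambda=5\varepsilon/n$. Put $w_{kl}=x_kx_l/2$ for distinct $k,l\in A$, and $w_{il}=\lambda\xi_ix_l$ for each tester $i$ and $l\in A$. Call $x$ *balanced* if each sign occurs at least $n/4$ times.

Suppose $x$ is balanced, and consider a pure $\varepsilon$-NE. Let $z_j$ be the sum of $x_l$ over the core agents at project $j$. A core agent $l$ who moves from $j$ to $j'\ne j$ gains at least

$$\tfrac12\big(x_l(z_{j'}-z_j)+1\big)-q\lambda.$$

Since $\varepsilon+q\lambda\le13\varepsilon/8<1/2$, we must have $x_lz_j>x_lz_{j'}$. So all positive core agents are at the unique maximiser of $z$, and all negative ones are at the unique minimiser. These projects differ because $m\ge2$.

Tester $i$ earns at least $\lambda n/4>\varepsilon$ with the group of sign $\xi_i$, and at most $0$ elsewhere. Given $x$, the equilibrium thus reveals $\xi_i$.

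**The mixed family.** Let $\rho=20\varepsilon$. Project 1 has reward $\rho n$ and the others have reward zero. For testers with $\xi_i=-1$, put $w_{il}=-4\rho/n$ for all $l\in A$. Consider a mixed $\varepsilon$-NE.

A core agent earns at least $\rho-4\rho q/n\ge\rho/2$ at project 1, and at most $0$ elsewhere. So she chooses project 1 with probability at least $0.9$. Likewise, a positive tester chooses it with probability at least $0.95$.

The number of core agents at project 1 stochastically dominates $\mathrm{Bin}(|A|,0.9)$, and

$$\mathbb E\,\frac1{1+\mathrm{Bin}(k,p)}=\frac{1-(1-p)^{k+1}}{(k+1)p}\le\frac1{(k+1)p}.\tag{5}$$

As $|A|\ge7n/8$, a negative tester expects at most $1.27\rho-3.15\rho$ at project 1. She expects at least $-0.4\rho$ at any other project. So she chooses project 1 with probability at most $0.05$. Again the equilibrium reveals $\xi$.

**Theorem 4.** Use the pure family with a fixed balanced $x$ for (a), and the mixed family for (b). Take $q=\lfloor n/8\rfloor\ge n/9$, let $\xi$ be uniform, and let all draws take values in $\{\pm1\}$. Reveal to the learner the draws of all pairs in all $T$ rounds. From these it can simulate any adaptive play.

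The sign $\xi_i$ affects at most $2nT$ draws. Their means $p,p'$ under the two signs lie in $[-1/2,1/2]$ and differ by at most $80\varepsilon/n$. The Kullback–Leibler divergence of one draw is at most its $\chi^2$-divergence, which is $(p-p')^2/(1-p'^2)$. So the total divergence is at most $J=2\cdot10^4\,T\varepsilon^2/n$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. Hence every guess of $\xi_i$ is wrong with probability at least $e^{-J}/4$.

Different signs affect disjoint sets of independent draws, so the best guess of $\xi$ treats the signs separately. A successful learner therefore requires

$$e^{-2\delta}\le1-\delta\le(1-e^{-J}/4)^q\le\exp(-qe^{-J}/4).$$

This gives $J\ge\log\frac n{72\delta}\ge\frac14\log\frac n\delta$, where the last step uses $n/\delta\ge320$. ∎

Corollary 1 follows from Theorems 1 and 4.

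**Theorem 5.** Use the pure family with one tester, and let $x$ and $\xi$ be uniform. By Chebyshev's inequality, $x$ is unbalanced with probability at most $4(n-1)/(n-2)^2<0.03$. So the learner's output, together with $x$, identifies $\xi$ with probability at least $0.72$.

Condition on the schedule of profiles, which is independent of $(x,\xi)$. Let $P_x^\pm$ be the laws of all observations given $x$ and $\xi=\pm1$. The success probability forces $\mathbb E\,\mathrm{TV}(P_x^+,P_x^-)\ge0.44$, where the expectation is over $x$ and the schedule.

Let each draw be its mean plus independent noise with density $2\cos^2(\pi u)$ on $[-1/2,1/2]$. The draws lie in $[-1,1]$. The Fisher information $I(f)=4\int((\sqrt f)')^2$ of this density is $4\pi^2$. The inequality of Stam [1959] states that $1/I(f*g)\ge1/I(f)+1/I(g)$. So a sum of $k$ noise terms has Fisher information at most $4\pi^2/k$.

Write $d^2(f,g)=\int(\sqrt f-\sqrt g)^2$. This quantity is subadditive over products and satisfies $\mathrm{TV}\le d$. By Cauchy–Schwarz, shifting a density $f$ by $\theta$ gives $d^2\le\theta^2I(f)/4$.

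Consider a round in which the tester is with a set $F$ of $k\ge1$ core agents. Flipping $\xi$ shifts her observation by $2\lambda|\sum_{l\in F}x_l|$, and that of each member of $F$ by $2\lambda$. Each of these observations contains $k$ noise terms. No other observation changes, and all are independent given $(x,\xi)$. The round thus contributes at most

$$4\pi^2\lambda^2\Big(\frac1k\Big(\sum_{l\in F}x_l\Big)^2+1\Big)$$

to $d^2(P_x^+,P_x^-)$. Since $F$ is independent of $x$, this has expectation $8\pi^2\lambda^2$. Rounds in which the tester is alone contribute nothing.

By Jensen's inequality, $0.44^2\le8\pi^2\lambda^2T=200\pi^2\varepsilon^2T/n^2$, which proves the theorem. ∎
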